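# A SHARP THRESHOLD FOR IMPORTANCE-AWARE COMPRESSION OF SPIKED GAUSSIAN UPDATES IN MULTIMODAL FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Importance-aware compression lets each client in multimodal federated learning (MFL) decide which modalities and singular directions deserve its uplink. We determine when such decisions can work in a spiked Gaussian model. Each client holds $M$ noisy $p\times p$ updates, and one unknown modality contains a common rank-one signal with singular value $\sqrt{\beta p}$. For fixed $\beta$, large $p$ and $\log M\le\sqrt p$, the answer changes abruptly at $\beta=1$. Above this threshold, local truncated SVD recovers the signal to constant relative error in one round with $\Theta(p)$ bits. Below it, every one-round protocol needs $M^{1-o(1)}p^2$ bits up to a constant, nearly the size of the uncompressed model. For a fixed number of rounds, polynomially many modalities and budgets between $p\log^2p$ and $p^2$ bits, we determine the number of clients needed below the threshold up to a factor $p^{o(1)}$. With a bounded number of clients and $p^{2-\eta}$ bits per message, $\Omega(\log p)$ rounds are necessary there. The lower bounds allow arbitrary nonlinear messages and stateful clients.

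## 1 INTRODUCTION

A multimodal edge device trains one encoder per modality, so every added modality enlarges its upload. Fed-MIAC (Anonymous, 2026) responds with a shared rank budget. Each client scores its modalities by Shapley values and uploads the singular components with the largest weighted energy.

That rule is optimal for reconstructing the client's own update. The server, however, needs the component that the clients have in common, which may be too weak for any one of them to see. The convergence bound of Fed-MIAC reflects this difficulty, since its non-vanishing term involves global weights that clients do not know.

The underlying question is whether any compression rule can avoid a cost linear in the number of modalities. We answer it in the simplest model where both the important modality and its low-rank direction are unknown: one rank-one signal in Gaussian noise. The model is favorable to compression, because the target has only $2p$ parameters and an index. Our contributions in this model are as follows:

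- We prove that the one-round cost jumps from $\Theta(p)$ bits to nearly $Mp^2$ bits at the spectral threshold $\beta=1$. Below it, no local importance score saves more than a factor $e^{O(\sqrt{\log M})}$ on $Mp^2$.
- We show that $M^{1-o(1)}$ bits are necessary below the threshold even with unlimited interaction.
- We determine the trade-off among clients, bits, modalities and a fixed number of rounds below the threshold, up to $p^{o(1)}$, for polynomial $M$ and budgets between $p\log^2p$ and $p^2$. It is attained by pooling importance scores at the server and running subspace iteration.
- We show that the $\log p$ rounds of the power method are necessary for a bounded number of clients below the threshold, even when each message is an arbitrary string of $p^{2-\eta}$ bits.

## 2 RELATED WORKS

**Communication-efficient federated learning:** Averaging local singular components is a standard approach to distributed PCA (Fan et al., 2019), while PowerSGD (Vogels et al., 2019) refines a shared subspace over rounds. Barnes et al. (2025) give optimal unbiased approximations under a rank constraint, and Liu (2026) shows that locally optimal subspaces can stall training. Ofeidis & Tassiulas (2026) allocate bandwidth using server-side Shapley scores. These works concern particular compressors or message formats. Our upper bounds combine their ingredients with a routine analysis of noisy subspace iteration, in the spirit of Hardt & Price (2014). The main contribution is the converse.

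**Lower bounds for spectral estimation:** Simchowitz et al. (2018) prove that finding a planted direction takes $\Omega(\log p)$ matrix–vector products. Kacham & Woodruff (2023) prove that $\Omega(\log p/\log\log p)$ rounds are needed with $p^{2-\eta}$ noisy linear measurements per round. We borrow their strategy of limiting the growth of information per round. Their restriction to linear queries excludes local SVDs and importance scores, which our bounds cover. Dudeja & Hsu (2024) allow arbitrary messages and bound total interactive communication in tensor PCA. Such a bound cannot reveal our $p^2$ barrier, since $O(p\log^2p)$ interactive bits suffice when $M=1$.

**Lower bounds for unknown support:** Shamir (2014) and Braverman et al. (2016) show that locating a weak sparse mean costs communication linear in the ambient dimension. Amiraz et al. (2022) give sublinear protocols for stronger signals, and Acharya et al. (2022) show that interaction helps in structured estimation. To our knowledge, no earlier communication lower bound gives the round trade-off for arbitrary messages up to the exact spectral threshold.

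## 3 PRELIMINARIES AND PROBLEM FORMULATION

### 3.1 PRELIMINARIES

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tuple of matrices. Logarithms are natural. Throughout, $\beta>0$ is fixed, $p$ is sufficiently large, and $1\le M\le e^{\sqrt p}$. Constants $c,C>0$ depend only on parameters declared fixed and may change between lines.

**Multimodal updates:** Let $\tau=\sqrt{\beta p}$. The unknowns are an index $J\in[M]$ and a pair $\theta=(u,v)$ of unit vectors in $\mathbb R^p$. Client $i$ holds $W_i=(W_{i,1},\dots,W_{i,M})$, where

$$W_{i,m}=\Theta_m+G_{i,m},\qquad \Theta_m=\mathbf 1\{m=J\}\,\tau uv^\top, \tag{1}$$

and all entries of all $G_{i,m}$ are independent standard Gaussians.

**Modality importance:** Model (1) is a federated learning problem with local losses $F_i(w)=\frac12\|w-W_i\|_F^2$ and population minimizer $\Theta$. Local training from zero gives the update $W_i$. If a coalition's utility is the negative loss after applying its updates, modality $m$ has Shapley value $\frac12\|W_{i,m}\|_F^2$.

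### 3.2 PROBLEM FORMULATION

An *$(N,b,R)$-protocol* has $N$ clients and $R$ rounds. In each round, all clients simultaneously upload $b\ge1$ bits each. A message may be any measurable function of the client's data, all earlier messages, and public or private randomness. Downlink and computation are free, and $\beta$ is known. Error feedback, local training and partial participation are therefore all allowed.

A protocol *succeeds* if, for every $(J,\theta)$, its output satisfies

$$\|\widehat\Theta-\Theta\|_F\le\tfrac14\|\Theta\|_F \tag{2}$$

with probability at least $2/3$. Let $N^\star(b,R)$ be the fewest clients for which this is possible. The answer below the threshold is governed by

$$n_1=\frac{Mp^2}{b},\qquad n_R=\frac Mb+\min\left\{\Big(\frac{Mp^2}{b}\Big)^{1/R},\ \Big(\frac{p^2}{b}\Big)^{1/(R-1)}\right\}\quad(R\ge2).$$

## 4 PROPOSED METHOD: LOCAL AND POOLED ALLOCATION

**Local allocation:** Each client uploads the index of its modality with the largest singular value, together with the quantized top singular vectors. This is the Fed-MIAC selection rule with equal weights and rank budget one. The server averages the rank-one matrices and rescales.

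**Proposition 4.1** (Above the threshold)**.** *If $\beta>1$, local allocation succeeds in one round with $N=O(1)$ and $b=O(p)$. Every successful protocol has $NRb=\Omega(p)$.*

**Pooled allocation:** For weaker signals, the server aggregates importance before using it. Let $K$ and $C_1$ be large integer constants. All groups of clients below are disjoint.

**(Step 1) Pool modality importance:** In round 1, each modality receives $\lceil K\log p\rceil$ reports of $\|W_{i,m}\|_F^2$, rounded to integers. Each reporting client covers as many modalities as its budget allows. The modality with the largest total is $\widehat J$.

**(Step 2) Allocate clients:** Set $d=\lfloor b/(C_1p\log p)\rfloor$ and

$$n=\left\lceil\min\{(Mp/d)^{1/R},\ (p/d)^{1/(R-1)}\}\right\rceil,$$

omitting the second term if $R=1$. If the first term attains the minimum, run Step 3 on every modality in round 1 with $a_1=\lceil n/M\rceil$. In either case, run it on $\widehat J$ in each round $r\ge2$ with $a_r=n$.

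**(Step 3) Refine subspaces:** The server keeps two orthonormal $p\times d$ frames $Q,Q'$ per modality, initially uniformly random. One group of $Ka_r$ clients uploads $W_{i,m}Q$, and another uploads $W_{i,m}^\top Q'$. Call the averages $Z$ and $Z'$. The new $Q'$ spans the columns of $Z$, and the new $Q$ spans those of $Z'$.

**(Step 4) Reconstruct:** In the last round the frames are not replaced, and a third group supplies an independent copy $Z''$ of $Z$. For modality $\widehat J$, let $(\hat u,\hat w)$ and $(\hat v,\hat w')$ be the top singular pairs of $Z$ and $Z'$. Output

$$\widehat\Theta_{\widehat J}=\tau\,\mathrm{sign}\big((Q'\hat w')^\top Z''\hat w\big)\,\hat u\hat v^\top,$$

and zero in the other modalities.

**Proposition 4.2** (Pooled allocation)**.** *Fix $\beta>0$, $R\ge1$ and $A>0$. If $M\le p^A$ and $p\log^2p\le b\le p^2$, then $N^\star(b,R)\le Cn_R\log^2p$.*

Both propositions are proved in Appendix B.

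## 5 THEORETICAL ANALYSIS

We now bound every protocol below the threshold. The proofs are in Appendix C.

**Theorem 5.1.** *Fix $\beta\in(0,1)$. There is $C=C(\beta)$ such that, with $g=\exp\big(C\sqrt{\log(eM)}\big)$, the following hold for all large $p$, all $M\le e^{\sqrt p}$, and every successful $(N,b,R)$-protocol in model (1).*

1. *If $R=1$, then $Nb\ge Mp^2/g$.*
2. *If $R\ge2$ and $b\ge p$, then $(CN)^{R-1}\,b\,\big(R+gN/M\big)\ge p^2$.*
3. *For every $R$, we have $NRb\ge M/g$.*

**Corollary 5.2** (Optimal trade-off)**.** *Under the hypotheses of Proposition 4.2 with $\beta<1$,*

$$c\,n_R/g\le N^\star(b,R)\le C\,n_R\log^2p.$$

*In particular, $N^\star(b,R)=n_R\,p^{o(1)}$.*

**Corollary 5.3** (Optimal number of rounds)**.** *Let $M=1$. Fix $\beta,\eta\in(0,1)$ and a sufficiently large constant $N$. If $p\log^2p\le b\le p^{2-\eta}$, the fewest rounds in which $N$ clients can succeed is $\Theta(\log p)$. The lower bound holds for every fixed $N$ and every $b\le p^{2-\eta}$.*

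**Remark 1. (Local versus pooled importance)** Part 1 covers every local score, softmax temperature, selection rule and quantizer. A second round changes the dependence on $M$: when $M\le b$, we have $n_2\le1+p^2/b$, whereas $n_1=Mp^2/b$.

**Remark 2. (Origin of the threshold)** For $\beta<1$, a client's posterior on $\theta$ has variance $O(1/p)$ in every direction. Rotating the signal is equivalent to rotating the data. We use this symmetry to turn the variance bound into a limit of $O(1/p)$ on the information about $\theta$ carried by one bit. An exponential-moment version of that limit survives interaction.

**Remark 3. (Streaming)** A $P$-pass turnstile streaming algorithm with $b$ bits of memory gives a protocol with $NP$ rounds: clients insert their matrices, rounded to multiples of $1/p$, and pass on the memory. Suppose the algorithm finds, with probability $0.9$, the top singular component of any matrix with singular values $s_2\le s_1/2$, to Frobenius error $s_1/10$. Then this protocol succeeds for a large constant $N$ (see Appendix C.6). With $p^{2-\eta}$ bits of memory, the algorithm therefore needs $\Omega(\log p)$ passes.

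## 6 CONCLUSION

In the spiked Gaussian model, local rank allocation is order-optimal above the spectral threshold. Below it, no one-round protocol can send much less than the whole model, while pooled importance and shared subspaces attain the optimal trade-off in the stated range up to subpolynomial factors. The lower bounds pass to any larger class of signals. The upper bounds are proved only for one rank-one signal in square matrices with isotropic Gaussian noise. The case $\beta=1$ and the remaining factor $g\log^2p$ are open.

## A STANDARD FACTS

Let $\mu$ be the uniform law on pairs of unit vectors. Write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}^2\le h^2\le\mathrm{KL}$.

**(F1)** A standard Gaussian $p\times d$ matrix with $d\le p$ satisfies $\mathbb E\|G\|\le2\sqrt p$ and $\Pr(\|G\|>2\sqrt p+s)\le e^{-s^2/2}$ (Davidson & Szarek, 2001). A uniform unit vector satisfies $\mathbb Ee^{\langle x,u\rangle}\le e^{|x|^2/(2p)}$.

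**(F2)** If $\beta>1$, then $\|\tau uv^\top+G\|/\sqrt p\to(1+\beta)/\sqrt\beta>2$ in probability (Benaych-Georges & Nadakuditi, 2012).

**(F3)** For $p\ge4$, every smooth positive density $\ell$ with respect to $\mu$ satisfies the log-Sobolev inequality (Bakry et al., 2014)

$$\int\ell\log\ell\,d\mu\le\frac1p\int\ell\,|\nabla\log\ell|^2d\mu.$$

We also use the Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.

**(F4)** Under a Gaussian law with identity covariance, every smooth Lipschitz $f$ satisfies $\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\|\nabla f\|_{L^q}$ for $q\ge1$ (Pisier, 1986).

**(F5)** Fix a deterministic protocol and two input laws. For $S\subseteq[N]$, let $\Pi_S$ be the transcript law when inputs are independent and exactly the clients in $S$ use the second law. Then $h^2(\Pi_\emptyset,\Pi_{[N]})\le C\sum_ih^2(\Pi_\emptyset,\Pi_{\{i\}})$, with $C$ absolute (Jayram, 2009; Braverman et al., 2016).

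**(F6)** For fixed $\widehat\Theta$ and $J$, the set of $\theta$ satisfying (2) has $\mu$-measure at most $2e^{-p/8}$. Indeed, any two of its points satisfy $\|uv^\top-u'v'^\top\|_F\le1/2$. Hence $|\langle u,u'\rangle|\ge1/2$, and (F1) applies.

## B PROOFS OF THE UPPER BOUNDS

### B.1 PROOF OF PROPOSITION 4.1

By (F1), (F2) and $M\le e^{\sqrt p}$, each client selects $J$ with probability $1-o(1)$. Let $(\hat u_i,\hat v_i)$ be the top singular pair of $W_{i,J}$. Invariance under orthogonal maps fixing $u$ and $v$ gives $\mathbb E\hat u_i\hat v_i^\top=a\,uv^\top$. Moreover,

$$\tau\langle\hat u_i,u\rangle\langle\hat v_i,v\rangle\ge\|W_{i,J}\|-\|G_{i,J}\|,$$

so $a\ge a_0(\beta)>0$ for large $p$.

The average of the $\hat u_i\hat v_i^\top$ has mean squared distance at most $1/N$ from $a\,uv^\top$. Quantize each vector on a net of mesh $a_0/100$, which takes $O(p)$ bits. For a large constant $N$, the quantized average is within $a/8$ of $a\,uv^\top$ with probability $0.9$. Rescaling it to norm $\tau$ gives (2).

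Conversely, once the randomness is fixed there are at most $2^{NRb}$ outputs. So (F6) forces $2^{NRb}\cdot2e^{-p/8}\ge2/3$. ∎

### B.2 PROOF OF PROPOSITION 4.2

**Importance.** Put $n_0=\lceil K\log p\rceil$. Before rounding, the total for modality $m$ is chi-square with $n_0p^2$ degrees of freedom and noncentrality $n_0\beta p\,\mathbf 1\{m=J\}$. By Bernstein's inequality, it deviates from its mean by $n_0\beta p/3$ with probability at most $2e^{-cn_0}$. Thus $\widehat J=J$ with probability $1-o(1)$ for large $K$. Each report takes $O(\log p)$ bits, so Step 1 uses $O((1+M/b)\log^2p)$ clients.

**Cost of the subspace steps.** If $x=(Mp/d)^{1/R}$ attains the minimum in Step 2, then $x^{R-1}\le p/d$, and hence $x\ge M$. In both cases, Steps 3 and 4 therefore use $O(n)=O(n_R\log p)$ clients. The steps run on $\widehat J$ satisfy $\prod_ra_r\ge p/d$.

Given the past, the uploaded numbers are independent unit-variance Gaussians with means of size at most $\tau$. Round each to a grid of mesh $p^{-C}$ in $[-p,p]$, and let the server resample uniformly within the grid cell. This changes the law of each number by $O(p^{-C})$ in total variation. There are polynomially many numbers. For large $C_1$, the messages therefore fit in $b$ bits, and we may analyze unrounded messages at a cost $o(1)$ in probability.

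**Progress.** For modality $J$, let $\omega=\min\{|Q^\top v|^2,|Q'^\top u|^2\}$. Initially $\omega\ge c_0d/p$ with probability $0.99$, for an absolute $c_0\le1/2$. Put $w=Q^\top v/|Q^\top v|$ and $w'=Q'^\top u/|Q'^\top u|$. Then

$$\sqrt{Ka_r}\,Z=s\,uw^\top+G,\qquad s^2\ge Ka_r\beta p\,\omega, \tag{3}$$

with $G$ standard Gaussian. If $|u^\top Gw|\le s/2$ and $|Gw|^2\le2p$, the squared cosine between $Zw$ and $u$ is at least $s^2/(s^2+8p)$. The same holds for $Z'$. For $K\ge16/\beta$, this gives

$$\omega_{\rm new}\ge\min\{1/2,\ a_r\omega\}.$$

Since $s^2\ge K\beta c_0$ throughout and $R$ is fixed, all these events hold with probability $0.99$ for large $K$.

**Reconstruction.** In the last round, $a_R\omega\ge c_0$ and $p\omega\ge c_0$. Thus $s^2\ge K\beta c_0p$ in (3), while $\|G\|\le3\sqrt p$ with high probability. The pairs $(\hat u,\hat w)$ and $(\hat v,\hat w')$ are then within $O(K^{-1/2})$ of $\epsilon(u,w)$ and $\epsilon'(v,w')$, for some signs $\epsilon,\epsilon'$.

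Conditionally on these pairs, $\sqrt{Ka_R}\,(Q'\hat w')^\top Z''\hat w$ is Gaussian with variance one. Its mean has sign $\epsilon\epsilon'$ and size at least $\frac12\omega\sqrt{Ka_R\beta p}\ge\frac12c_0\sqrt{K\beta}$. For large $K$, the sign is correct with probability $0.99$, and (2) follows. ∎

## C PROOFS OF THEORETICAL ANALYSIS

### C.1 SETTING

Fix $\beta<1$. Let $P_{m,\theta}$ be the law of one client's data when $J=m$, let $\bar P_m=\int P_{m,\theta}\,d\mu$, and let $P_0$ be pure noise. We drop $m$ when discussing a single matrix $X$. For such a matrix, put

$$z(\theta)=\tau u^\top Xv,\qquad L(X)=\frac{d\bar P}{dP_0}(X)=\int e^{z-\beta p/2}\,d\mu.$$

The posterior of $\theta$ is $\nu_X\propto e^z\mu$. We regard $\theta$ as a vector in $\mathbb R^{2p}$.

### C.2 THE POSTERIOR OF ONE CLIENT

**Lemma C.1.** *There are a constant $K$ and a set $\mathcal G$ with $\bar P(\mathcal G^c)\le e^{-cp}$ such that every $X\in\mathcal G$ satisfies*

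$$\|X\|\le3\sqrt p,\qquad\int\theta\theta^\top d\nu_X\preceq\frac KpI,\qquad\int e^{\langle x,\theta\rangle}d\nu_X\le e^{K|x|^2/p}\quad\text{for all }x.$$

*Moreover, $\bar P(L>g_0)\le1/M$ for $g_0=\exp\big(C\sqrt{\log(eM)}\big)$.*

*Proof.* We begin with the usual second-moment calculation (cf. Montanari et al., 2015). By (F1),

$$\mathbb E_0L^2=\mathbb Ee^{\beta p\langle u,u'\rangle\langle v,v'\rangle}\le\mathbb Ee^{\beta^2p\langle u,u'\rangle^2/2}\le(1-\beta^2)^{-1/2}. \tag{4}$$

The last step writes $e^{a^2/2}=\mathbb Ee^{a\zeta}$ for a standard Gaussian $\zeta$ and uses (F1) again.

Set $\delta=(1-\sqrt\beta)^2/4$, $K=4/\delta^2$ and $\varepsilon(X)=\int((\beta-\delta)p-z)_+\,d\nu_X$. Define

$$\mathcal G=\{X:\ \|X\|\le(2+\delta)\sqrt p,\ \ \varepsilon(X)\le e^{-p/K}\}.$$

The first condition fails with exponentially small $\bar P$-probability, by (F1), (4) and Cauchy–Schwarz. Under the joint law of $(\theta,X)$, we have $z\sim\mathcal N(\beta p,\beta p)$. Hence $\mathbb E\varepsilon(X)\le\sqrt p\,e^{-\delta^2p/2}$, and Markov's inequality handles the second condition.

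Fix $X\in\mathcal G$ and put

$$T=\tau\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad f_x(\theta)=\langle x,\theta\rangle,\qquad \alpha_j=\sup_{|x|\le1}\int f_x^{2j}\,d\nu_X.$$

On the product of spheres, the operator $\mathcal L=\Delta+\langle\nabla z,\nabla\cdot\rangle$ satisfies $\int\mathcal Lf\,d\nu_X=0$ for smooth $f$. Direct differentiation gives

$$\mathcal Lf_x=-(p-1+z)f_x+f_{Tx},\qquad|\nabla f_x|\le|x|.$$

Apply this to $f_x^{2j}$ with $|x|\le1$. Hölder's inequality yields

$$\int(p-1+z)f_x^{2j}\,d\nu_X\le\|T\|\alpha_j+(2j-1)\alpha_{j-1}.$$

Now $f_x^2\le2$, and $p-1+(\beta-\delta)p-\|T\|\ge2\delta p-1\ge\delta p$. Therefore

$$\delta p\,\alpha_j\le2j\,\alpha_{j-1}+2^je^{-p/K}.$$

Since $(Kj/2p)^j\ge e^{-2p/(eK)}\ge e^{-p/K}$, the last term is at most $(Kj/p)^j$. Induction from $\alpha_0=1$, using $K\ge4/\delta$ and $\delta p\ge2$, gives $\alpha_j\le(Kj/p)^j$.

The case $j=1$ is the second-moment bound. Odd moments vanish because $z(-\theta)=z(\theta)$. Summing the exponential series with $(2j)!\ge j^jj!$ gives the exponential bound.

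Finally, $\nabla\log L=\tau\int uv^\top d\nu_X$. Its Frobenius norm is at most $\sqrt p$ everywhere. On $\mathcal G$ it is at most $K$, since there $\|\int uv^\top d\nu_X\|\le K/p$. Both $L$ and $\mathcal G$ are invariant under left and right rotations, so we may replace $\bar P$ by the Gaussian law $P_\theta$. With $q=\log(eM)\le1+\sqrt p$, (F4) gives

$$\|\log L-\mathbb E\log L\|_{L^q}\le C\sqrt q\,\big(K+\sqrt p\,e^{-cp/q}\big)\le C\sqrt q.$$

Also $\mathbb E_{\bar P}\log L\le\log\mathbb E_0L^2\le C$. Markov's inequality finishes the proof. ∎

### C.3 THE INFORMATION IN ONE MESSAGE

Let $Y$ be a function of one client's data $W$ taking at most $2^b$ values. Discard values of probability zero, and define the smooth positive densities

$$\ell_{m,y}(\theta)=\frac{P_{m,\theta}(Y=y)}{\bar P_m(Y=y)}.$$

Write $\mathbb E_m$ for expectation when $\theta\sim\mu$ and $W\sim P_{m,\theta}$.

**Lemma C.2.** *There is $\lambda=\lambda(\beta)\in(0,1/2]$ such that, with $g$ of the form in Theorem 5.1:*

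(a) $\sum_m\mathbb E_m\log\ell_{m,Y}(\theta)\le gb/p$.

(b) $\mathbb E_m\,\ell_{m,Y}(\theta)^\lambda\le4\cdot2^{b/p}$ *for every $m$.*

(c) $\sum_m\int h^2(P_0^Y,P_{m,\theta}^Y)\,d\mu\le gb$, *where the superscript denotes the law of $Y$.*

*Proof.* **Smoothing.** Put $\beta'=(1+\beta)/2$, $\rho=\sqrt{\beta/\beta'}$ and $\kappa=\rho/\sqrt{1-\rho^2}$. Write

$$W=\rho X+\sqrt{1-\rho^2}\,Z,$$

where the tuple $X$ follows model (1) with strength $\beta'$ and $Z$ is independent standard Gaussian noise. In parts (a) and (b), Lemma C.1 is applied at strength $\beta'$.

Let $q_y(X)=\Pr(Y=y\mid X)$ and $H=\mathbb E[Z\mid X,Y]=(H_1,\dots,H_M)$. Neither function depends on $(m,\theta)$. Differentiating the Gaussian density gives $\nabla\log q_Y(X)=\kappa H$.

We bound $H$ as in the Fisher-information method of Barnes et al. (2020). By Jensen's inequality,

$$e^{\|H\|_F^2}\le\mathbb E[e^{\langle H,Z\rangle}\mid X,Y]\le e^{\|H\|_F^2/2}/q_Y(X).$$

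Consequently,

$$\mathbb E[e^{\|H\|_F^2/2}\mid X]\le2^b,\qquad\mathbb E[\|H\|_F^2\mid X]\le2b. \tag{5}$$

**Rotation identity.** Fix $m$ and a vector $a\perp u$, and put $B=au^\top-ua^\top$. Replacing $u$ by $e^{sB}u$ has the same effect on the law of $X$ as replacing $X_m$ by $e^{sB}X_m$. Since $q_y$ has bounded gradient, we may differentiate under the expectation. The derivative of $P_{m,\theta}(Y=y)$ in direction $a$ is

$$\kappa\,\mathbb E\big[\mathbf 1\{Y=y\}\langle H_m,BX_m\rangle\mid\theta\big],\qquad\text{where }\langle H_m,BX_m\rangle=a^\top(H_mX_m^\top-X_mH_m^\top)u.$$

Treating $v$ in the same way gives

$$\nabla\log\ell_{m,Y}(\theta)=\mathbb E_m[\Xi\theta\mid\theta,Y], \tag{6}$$

$$\Xi=\kappa\,\mathrm{diag}\big(H_mX_m^\top-X_mH_m^\top,\ H_m^\top X_m-X_m^\top H_m\big).$$

The matrix $\Xi$ is a function of $(X,Y)$, and given $(X,Y)$ the law of $\theta$ is $\nu_{X_m}$. This is what lets us apply Lemma C.1.

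Let $\mathcal E=\{X_m\in\mathcal G,\ \|H_m\|\le3\sqrt p\}$. Conditional Jensen bounds $\mathbb E\phi(\|H_m\|)$ by $\mathbb E\phi(\|Z_m\|)$ for convex increasing $\phi$. Together with (F1), this gives $\Pr(\mathcal E^c)\le e^{-cp}$ and $\mathbb E_m\|\Xi\|^4\le Cp^4$. On $\mathcal E$,

$$\|\Xi\|\le Cp,\qquad\|\Xi\|_F^2\le Cp\,\|H_m\|_F^2. \tag{7}$$

Write $\Gamma=|\nabla\log\ell_{m,Y}(\theta)|$.

**Part (a).** By (F3), (6), (7) and Lemma C.1,

$$\mathbb E_m\log\ell_{m,Y}(\theta)\le\frac1p\mathbb E_m\Gamma^2\le\frac1p\mathbb E_m|\Xi\theta|^2\le\frac Cp\mathbb E_m\|H_m\|_F^2+e^{-cp}.$$

Under $\mathbb E_m$, the tuple $X$ has density $L(X_m)$ with respect to pure noise. Hence (5) gives

$$\sum_m\mathbb E_m\|H_m\|_F^2=\mathbb E_0\sum_mL(X_m)\|H_m\|_F^2\le2b\,\mathbb E_0\max_mL(X_m).$$

The last expectation is at most $g_0+M\bar P(L>g_0)\le g_0+1$. Since $Me^{-cp}\le1/p$, part (a) follows.

**Part (b).** We first show that, for a large constant $D\ge32$,

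$$\mathbb E_m\,e^{\Gamma^2/(Dp)}\le4\cdot2^{b/p}. \tag{8}$$

Differentiating the density of $W$ directly gives $\Gamma\le\sqrt{2p}\,\mathbb E_m[\|G_m\|\mid\theta,Y]$, where $G_m$ is the noise in $W_m$. By Jensen and (F1),

$$\mathbb E_me^{\Gamma^2/(16p)}\le\mathbb Ee^{\|G_m\|^2/8}\le2e^p.$$

The event $\Gamma>6p$ therefore contributes at most $2e^{p-9p/8}\le2$ to (8).

For the rest, let $\psi(s)=e^{s^2/(Dp)}$ on $[0,6p]$, continued by its tangent line. This function is convex and increasing, so (6) gives $\mathbb E_m\psi(\Gamma)\le\mathbb E_m\psi(|\Xi\theta|)$. Since $\psi(s)\le e^{36p/D}(1+s)$, Cauchy–Schwarz shows that $\mathcal E^c$ contributes at most $1$ when $D$ is large.

On $\mathcal E$, use $\psi(s)\le e^{s^2/(Dp)}$ and linearize the square with a standard Gaussian $\zeta\in\mathbb R^{2p}$. Lemma C.1 and (7) give, for large $D$,

$$\int e^{|\Xi\theta|^2/(Dp)}d\nu_{X_m}\le\mathbb E_\zeta e^{2K|\Xi^\top\zeta|^2/(Dp^2)}=\det\Big(I-\frac{4K\,\Xi\Xi^\top}{Dp^2}\Big)^{-1/2}\le e^{\|H\|_F^2/(2p)}.$$

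By (5) and Jensen, the right side has expectation at most $2^{b/p}$. This proves (8).

We pass from the gradient to the density by a variant of the argument of Aida et al. (1994). Fix $y$, write $\ell=\ell_{m,y}$, and set

$$\lambda=\frac1{8D},\qquad\Phi=\log\int\ell^{1+\lambda}d\mu,\qquad S=\log\int\ell\,e^{|\nabla\log\ell|^2/(Dp)}d\mu.$$

Let $\pi=e^{-\Phi}\ell^{1+\lambda}\mu$ and $E=\int\log\ell\,d\pi$. Then $\Phi\ge0$, and

$$\mathrm{KL}(\pi\|\ell\mu)=\lambda E-\Phi\ge0,\qquad\mathrm{KL}(\pi\|\mu)=E+(\lambda E-\Phi).$$

The two inequalities in (F3) give

$$E\le\mathrm{KL}(\pi\|\mu)\le\frac4p\int|\nabla\log\ell|^2d\pi\le4D(\lambda E-\Phi+S)\le\frac E2+4DS.$$

Thus $\Phi\le\lambda E\le S$. Averaging $e^\Phi\le e^S$ over $y$ with weights $\bar P_m(Y=y)$ and applying (8) proves (b).

**Part (c).** Now use Lemma C.1 at strength $\beta$. Put $L_m=L(W_m)$ and $\widetilde L_m=\min\{L_m,g_0\}$, so that $\mathbb E_0(L_m-\widetilde L_m)\le1/M$. The likelihood ratio of $\bar P_m^Y$ to $P_0^Y$ is $\mathbb E_0[L_m\mid Y]$. For $a,t\ge0$, we have $(\sqrt{a+t}-1)^2\le2(a-1)^2+2t$. This and Pinsker's inequality give

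$$h^2(P_0^Y,\bar P_m^Y)\le2\,\mathrm{Var}_0\big(\mathbb E_0[\widetilde L_m\mid Y]\big)+\frac4M\le g_0^2\,I_0(W_m;Y)+\frac4M,$$

where $I_0$ is mutual information under $P_0$. The $W_m$ are independent, so $\sum_mI_0(W_m;Y)\le b$. Finally,

$$\int h^2(\bar P_m^Y,P_{m,\theta}^Y)\,d\mu\le\mathbb E_m\log\ell_{m,Y}(\theta).$$

The triangle inequality for $h$ and part (a) prove (c), after enlarging $g$. ∎

### C.4 MULTI-ROUND ANALYSIS: PARTS 1 AND 2 OF THEOREM 5.1

Draw $J$ uniformly and $\theta\sim\mu$, and call the resulting law $\mathbb P$. By fixing the randomness, we may assume that the protocol is deterministic and satisfies (2) with $\mathbb P$-probability at least $2/3$.

Let $\Pi^r$ be the transcript after $r$ rounds. The inputs that produce it form a product $\prod_iA_i^r$, where $A_i^r$ is the set of inputs consistent with client $i$'s messages. Define

$$\ell_i^r=\frac{P_{J,\theta}(A_i^r)}{\bar P_J(A_i^r)},\qquad k_r=\sum_i\mathbb E_{\mathbb P}\log\ell_i^r.$$

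**Information needed.** Let $\mathbb Q$ be the law in which, given $J$, all inputs are drawn independently from $\bar P_J$, independently of $\theta$. By the product structure, $k_r$ is the KL divergence between the laws of $(J,\theta,\Pi^r)$ under $\mathbb P$ and $\mathbb Q$. By (F6), event (2) has $\mathbb Q$-probability at most $2e^{-p/8}$. Data processing gives

$$k_R\ge\tfrac23(p/8-\log2)-\log2\ge p/20. \tag{9}$$

**First round.** Lemma C.2(a) gives

$$k_1\le\frac{Ngb}{Mp}. \tag{10}$$

Together with (9), this proves part 1, after enlarging $g$.

**Later rounds.** Let $\mathbb Q_i$ be the law in which $W_i\sim P_{J,\theta}$ and the other inputs are drawn independently from $\bar P_J$. On the variables $(J,\theta,W_i,\Pi^r)$,

$$\frac{d\mathbb P}{d\mathbb Q_i}=\prod_{j\ne i}\ell_j^r.$$

Messages within a round are simultaneous, so $\ell_i^{r+1}$ is a function of these same variables.

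Under $\mathbb Q_i$, condition on $J$ and the other inputs. Then $\theta$ is still uniform. As $W_i$ varies, the sets $A_i^{r+1}$ form a partition into at most $2^{Rb}$ cells. Lemma C.2(b) therefore gives

$$\mathbb E_{\mathbb Q_i}(\ell_i^{r+1})^\lambda\le4\cdot2^{Rb/p}.$$

By the Donsker–Varadhan inequality and $b\ge p$,

$$\lambda\,\mathbb E_{\mathbb P}\log\ell_i^{r+1}\le\sum_{j\ne i}\mathbb E_{\mathbb P}\log\ell_j^r+s,\qquad s=\frac{3Rb}{p}.$$

Summing over $i$ and using $k_r\ge0$ gives $k_{r+1}\le(N/\lambda)(k_r+s)$. Since $N/\lambda\ge2$, it follows that $k_{r+1}+2s\le(N/\lambda)(k_r+2s)$. With (9) and (10),

$$\frac p{20}\le\Big(\frac N\lambda\Big)^{R-1}\Big(\frac{Ngb}{Mp}+\frac{6Rb}{p}\Big).$$

This proves part 2. ∎

### C.5 IDENTIFYING THE MODALITY: PART 3 OF THEOREM 5.1

The case $M=1$ is trivial, so let $M\ge2$ and keep the deterministic protocol above. Put $\widehat J=\arg\max_m\|\widehat\Theta_m\|_F$. Event (2) implies $\widehat J=J$.

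Let $\Pi_0$ and $\Pi_{m,\theta}$ be the transcript laws when all inputs follow $P_0$ and $P_{m,\theta}$, respectively. Under pure noise, the probability of $\widehat J=m$ averages to $1/M\le1/2$ over $m$. The average total variation between these laws is thus at least $1/6$, and

$$\sum_m\int h^2(\Pi_0,\Pi_{m,\theta})\,d\mu\ge M/36.$$

Apply (F5) for each $(m,\theta)$. In its $i$-th term, only client $i$ changes law. Given the other inputs, the transcript is a function of $W_i$ with at most $2^{Rb}$ values. Joint convexity of $h^2$ and Lemma C.2(c) bound this term, summed over $m$ and averaged over $\theta$, by $gRb$. Hence $M/36\le CNgRb$. Enlarging $g$ proves part 3. ∎

### C.6 PROOFS OF THE COROLLARIES

For Corollary 5.2, the upper bound is Proposition 4.2, and the lower bound for $R=1$ is part 1. For fixed $R\ge2$, part 2 forces either $N^R\ge cMp^2/(gb)$ or $N^{R-1}\ge cp^2/b$. Part 3 gives $N\ge cM/(gb)$. Together these yield $N\ge cn_R/g$.

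For Corollary 5.3, $g$ is constant, and we may increase $b$ to at least $p$. Part 1 excludes $R=1$. Part 2 gives $(CN)^{R-1}(R+gN)\ge p^\eta$, so $R=\Omega(\log p)$.

Conversely, for a large constant $N$, (F1) shows that the average of the client matrices is within $\tau/100$ of $\Theta$ in operator norm, with high probability. Its singular values then satisfy $s_2\le s_1/2$, and its top component is within $0.03\tau$ of $\Theta$ in Frobenius norm. The power method from a random start finds that component to error $s_1/10$ using $O(\log p)$ matrix–vector products at inverse-polynomial precision. Each product takes one round and $O(p\log p)$ bits per client. ∎
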